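# Universal approximation in Gaussian-mixture low-rank networks from a single integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank recurrent networks relate the statistics of connectivity to the dynamics of a few collective variables. Beiran et al. (2020) showed that, given enough Gaussian populations, a network of rank $R$ approximates any $R$-dimensional dynamical system. Their argument invokes the universal approximation theorem for feed-forward networks, whose standard proof invokes the Weierstrass theorem. Here we give a direct proof that uses neither result. We write the approximating flow as one integral over a cube. The fundamental theorem of calculus shows that this integral is exactly a network, and Chebyshev's inequality shows that it is close to the target. The proof applies to general non-polynomial transfer functions, treats continuous and piecewise continuous targets together, and gives the populations explicitly.

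## 1 Introduction

The activity of a large recurrent network can often be summarized by a small dynamical system. In networks with low-rank connectivity this reduction is exact, and the rank fixes the number of collective variables (Mastrogiuseppe and Ostojic, 2018; Beiran et al., 2020). Beiran et al. asked which systems arise when neurons are grouped into Gaussian populations. Their main theorem states that any bounded, piecewise continuous vector field can be approximated on a bounded domain, provided the transfer function is not a polynomial.

They obtain this result by identifying populations with the hidden units of a feed-forward network and applying the theorem of Leshno et al. (1993). The difficulty therefore lies in that theorem. Its simplest proof known to us, due to Pinkus (1999), is a chain of approximations. Networks approximate a smoothed transfer function, difference quotients of that function approximate monomials, and polynomials approximate the target.

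In this work, we replace the chain by one formula. We show that (i) a derivative of the population transfer function, restricted to a short interval, defines a probability density on a cube; (ii) an average of values of the target against this density is exactly a network; (iii) this average converges to the target. We then read off the population statistics. Finally, we examine a supplementary claim of Beiran et al. about unbounded domains, which fails for the uniform error, and prove a corrected version.

## 2 Model class: Gaussian-mixture low-rank networks

Each of $N$ neurons carries connectivity loadings $m_i,n_i\in\mathbb R^R$ and a constant input $I_i$, and evolves according to

$$
\tau\dot x_i=-x_i+\frac1N\sum_{j=1}^N (m_i\cdot n_j)\,\phi(x_j)+I_i .
$$

The ansatz $x_i=m_i\cdot\kappa+I_i$ solves these equations when $\tau\dot\kappa=-\kappa+\frac1N\sum_j n_j\phi(m_j\cdot\kappa+I_j)$. The triples $(m_i,n_i,I_i)$ are independent samples from a mixture of $P$ Gaussians with weights $\alpha_p$. For $N\to\infty$, the collective variables $\kappa\in\mathbb R^R$ therefore obey

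$$
\tau\dot\kappa=-\kappa+F(\kappa),\qquad F(\kappa)=E\big[n\,\phi(m\cdot\kappa+I)\big]. \tag{1}
$$

As in Beiran et al., variances may be zero.

Suppose that population $p$ has fixed loadings $m=w_p$ and $n=v_p/\alpha_p$, and an input of mean $b_p$ and variance $s^2$. With $Z$ a standard Gaussian variable, Eq. (1) gives

$$
F(\kappa)=\sum_{p=1}^P v_p\,\psi_s(w_p\cdot\kappa+b_p),\qquad \psi_s(t)=E\,\phi(t+sZ). \tag{2}
$$

Every finite sum of this form is thus realized by a network. Beiran et al. also impose orthogonality conventions on the patterns, which can be met without changing $F$ (Appendix A).

We assume that $\phi$ is locally bounded, continuous almost everywhere, and not almost everywhere equal to a polynomial. This covers the locally bounded piecewise continuous functions of Leshno et al. (1993). In the main text we also assume $|\phi(x)|\le Ce^{Cx^2}$ for some $C$, so that Gaussian averages of small variance exist. Appendix B removes this growth condition.

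## 3 Universal approximation of low-dimensional dynamical systems

**Theorem.** *Let $D\subset\mathbb R^R$ be a compact box and let $G:D\to\mathbb R^R$ be bounded. There are Gaussian-mixture networks of rank $R$ with constant input whose vector fields $G_k=(-\kappa+F_k)/\tau$ are uniformly bounded on $D$ and converge to $G$ uniformly on every compact set of continuity points of $G$.*

For continuous $G$, the convergence is uniform on $D$. For piecewise continuous $G$, it is uniform outside any neighborhood of the discontinuities, and by dominated convergence it holds in $L^q(D)$ for all $q<\infty$. Uniform convergence across a jump cannot be required, since for $\phi=\tanh$ every $F$ is continuous.

To prove the theorem, we must approximate $f(\kappa)=\kappa+\tau G(\kappa)$ by sums of the form (2). Let $M=\sup|f|$. An affine change of the argument preserves the form (2), so we may take $D=[0,1]^R$. Fix an integer $k\ge1$ and put $d=Rk$.

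### 3.1 A probability density from the transfer function

For small $s>0$, the Gaussian convolution $\psi_s$ is smooth. By dominated convergence, $\psi_s\to\phi$ at every continuity point of $\phi$ as $s\to0$. If all these $\psi_s$ were polynomials of degree less than $d$, Lagrange interpolation at $d$ continuity points would make $\phi$ a polynomial almost everywhere. Hence there are $\psi=\psi_s$ and $b\in\mathbb R$ with $\psi^{(d)}(b)\ne0$.

Choose $h>0$ such that $\psi^{(d)}/\psi^{(d)}(b)$ lies between $2/3$ and $4/3$ on $[b,b+dh]$. For $u\in[0,1]^d$, let $\Sigma u$ be the sum of the coordinates of $u$, and set

$$
\rho(u)=c\,\psi^{(d)}(b+h\,\Sigma u),
$$

with the constant $c$ chosen so that $\int\rho=1$. Then $0<\rho\le2$.

### 3.2 An integral that is exactly a network

Index the coordinates of $u$ as $u_{rj}$, with $1\le r\le R$ and $1\le j\le k$. For $\kappa\in D$, define $X=X(u,\kappa)\in D$ and $F_k$ by

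$$
X_r=\frac1k\,\#\{j:u_{rj}\le\kappa_r\},\qquad
\boxed{\,F_k(\kappa)=\int_{[0,1]^d}f(X)\,\rho(u)\,du.\,} \tag{3}
$$

Cut the range of each $u_{rj}$ into $[0,\kappa_r]$ and $[\kappa_r,1]$. This divides the cube into $2^d$ boxes, each labeled by a choice of left or right piece in every coordinate. Inside a box, $kX_r$ is the number of left pieces in row $r$. Thus $f(X)$ is a constant that depends on the label and not on $\kappa$.

On any box $B$, integrating once in each coordinate gives

$$
\int_B\psi^{(d)}(b+h\,\Sigma u)\,du=h^{-d}\sum_{\text{corners }z\text{ of }B}\pm\,\psi(b+h\,\Sigma z), \tag{4}
$$

with one factor $-1$ for each lower endpoint in $z$. Both sides vanish if $B$ is degenerate. For our boxes, each corner coordinate $z_{rj}$ is $0$, $\kappa_r$ or $1$, so $b+h\,\Sigma z$ is an affine function of $\kappa$. Summing over the boxes shows that $F_k$ has the form (2).

### 3.3 Convergence to the target

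Let $E$ now denote the average over uniformly distributed $u$. Then $kX_r$ is binomial with parameters $k$ and $\kappa_r$, so

$$
E|X-\kappa|^2=\sum_r\frac{\kappa_r(1-\kappa_r)}{k}\le\frac{R}{4k}.
$$

Since $\rho$ is a probability density bounded by $2$, we have $|F_k|\le M$ and, by Chebyshev's inequality, for every $\delta>0$,

$$
|F_k(\kappa)-f(\kappa)|\le 2\,E|f(X)-f(\kappa)|
\le 2\sup_{y\in D,\ |y-\kappa|\le\delta}|f(y)-f(\kappa)|+\frac{MR}{k\delta^2}. \tag{5}
$$

Take $\delta=k^{-1/4}$. As $k\to\infty$, both terms tend to zero uniformly on any compact set of continuity points of $f$. This proves the theorem. ∎

## 4 Statistics of the approximating populations

Beiran et al. point out that their argument yields neither the number of populations nor their statistics. Eq. (3) provides both.

**Means of the loadings.** Collecting the terms of Eq. (4) gives

$$
F_k(\kappa)=\sum_{\ell\in\{0,\dots,k\}^R}\ \sum_{\ell_0=0}^{d}v_{\ell,\ell_0}\,\psi\big(h\,\ell\cdot\kappa+b+h\ell_0\big).
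$$

The means of $(m,I)$ therefore lie on a lattice that does not depend on the target. To find the coefficients, represent the endpoints $0,\kappa_r,1$ by the symbols $1,t_r,t_0$. Then $v_{\ell,\ell_0}$ is the coefficient of $t_0^{\ell_0}t_1^{\ell_1}\cdots t_R^{\ell_R}$ in

$$
\frac{c}{h^{d}}\sum_{i\in\{0,\dots,k\}^R}f(i/k)\prod_{r=1}^R\binom{k}{i_r}(t_r-1)^{i_r}(t_0-t_r)^{k-i_r}.
$$

**Number of populations.** The sum involves $(Rk+1)(k+1)^R$ populations, to which Appendix A adds $R+1$. If $f$ is $L$-Lipschitz on $[0,1]^R$, the first inequality in Eq. (5) gives $|F_k-f|\le L\sqrt{R/k}$.

## 5 Dynamics on the full domain

Set $\tau=1$, and let $\phi$ be bounded, monotonic and non-constant. Beiran et al. also state, without a separate proof, that approximation extends to all of $\mathbb R^R$ for asymptotically leaky fields. We read their condition as saying that $G$ is continuously differentiable outside a ball, with Jacobian

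$$
DG(\kappa)\to-\mathrm{Id}\qquad\text{as }|\kappa|\to\infty. \tag{6}
$$

**A counterexample.** This claim is false for the uniform error. Let $e$ be a unit vector and $0<\gamma<1$. The field $G(\kappa)=-\kappa+(1+|\kappa|^2)^{\gamma/2}e$ satisfies Eq. (6). Every network has $|F|\le\sup|\phi|\;E|n|$, so its error grows like $|\kappa|^\gamma$.

**A corrected statement.** *Let $G$ be continuous on $\mathbb R^R$, let $f=\kappa+G$, and let $\varepsilon>0$.*

*(a) Suppose that $f(t\theta)$ converges as $t\to\infty$, uniformly over unit vectors $\theta$, to a constant plus an odd function of $\theta$. Then some network satisfies $|F-f|\le\varepsilon$ on $\mathbb R^R$.*

*(b) Under Eq. (6) alone, some network satisfies $|F-f|\le\varepsilon(1+|\kappa|)$ on $\mathbb R^R$.*

Case (a) includes every $f$ with a finite limit at infinity and, for $R=1$, every $f$ with finite limits at $\pm\infty$. The counterexample shows that the power of $|\kappa|$ in (b) cannot be lowered. The proof again rests on Eq. (4) and is given in Appendix C.

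## 6 Discussion

We have derived the universality of Gaussian-mixture low-rank networks from one average, Eq. (3). Two of the ingredients are borrowed. The argument that some smoothing of $\phi$ has a non-zero derivative of order $d$ follows Pinkus (1999, Section 3). The estimate in Section 3.3 is that of Bernstein (1912): with $\rho=1$, Eq. (3) is the Bernstein polynomial of $f$. What we add, and have not seen elsewhere, is that changing the density from $1$ to $\rho$ turns this polynomial into an exact network, at the cost of a factor $2$ in the error bound.

The closest earlier proof is that of Leshno et al. (1993), as streamlined by Pinkus (1999), to which current surveys still refer (Mukherjee and Talukdar, 2026). After smoothing, it passes to the closure of the set of networks and differentiates repeatedly in the weights to obtain monomials of every degree. It reaches several variables through ridge functions or mixed derivatives, and then applies the Weierstrass theorem. Discontinuous targets need a further approximation. Here Eqs. (4) and (5) replace all of these stages, and they amount to little more than Bernstein's proof of the Weierstrass stage alone. Some such estimate is unavoidable, because the case $\phi=\exp$ implies the Weierstrass theorem by Taylor expansion. The standard proof must also discretize the smoothing. A Gaussian population performs the smoothing exactly, so we need that step only when $\phi$ violates the bound $Ce^{Cx^2}$.

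Several related ideas have appeared before. Finite differences of the transfer function have been used to approximate monomials and products (Mhaskar, 1996; Lin et al., 2017). Bernstein polynomials have been used with particular transfer functions (Baldi, 1990; Güntürk and Li, 2021). Chong (2020) gave an algebraic proof of the general theorem based on generalized Wronskians and Vandermonde matrices. The elementary proofs of Monico (2024) and Sung (2026) use three and two hidden layers, and so do not apply to Eq. (1). Uniform approximation on the whole space by finite feed-forward networks was studied by van Nuland (2024).

Our construction is designed for simplicity and is not economical. For Lipschitz targets it uses $O(\varepsilon^{-2R-2})$ populations to reach error $\varepsilon$, whereas finer polynomial approximation gives $O(\varepsilon^{-R})$ units (Mhaskar, 1996; Chong, 2020). Its loadings can also be very large, which would amplify finite-size fluctuations. The regularized regression of Beiran et al. remains better suited to simulations.

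## Appendix A. Orthogonality of the patterns

Write $\xi=(m,I)\in\mathbb R^{R+1}$. For $N\to\infty$, the conventions of Beiran et al. require that $E[\xi\xi^T]=\mathrm{Id}$ and that $E[nn^T]$ be diagonal with positive entries. The rank is then exactly $R$.

All our networks have the form $F=\sum_{p\le P}v_p\,E_p\,\phi(m\cdot\kappa+I)$, where $E_p$ averages over population $p$. Give each population weight $\alpha<1/P$ and loading $n=v_p/\alpha$. For small $\alpha$, the matrix $\mathrm{Id}-\alpha\sum_pE_p[\xi\xi^T]$ is positive definite, so it equals $\sum_{i=1}^{R+1}e_ie_i^T$ for some vectors $e_i$. Add $R+1$ populations of weight $\beta=(1-P\alpha)/(R+1)$, with $\xi=e_i/\sqrt\beta$ and $n=0$. Now $E[\xi\xi^T]=\mathrm{Id}$.

Next, in every population, add to $n$ an independent centered Gaussian vector of covariance $\lambda\,\mathrm{Id}-\alpha^{-1}\sum_pv_pv_p^T$, with $\lambda$ large. Now $E[nn^T]=\lambda\,\mathrm{Id}$. Neither operation changes $F$.

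## Appendix B. Transfer functions of arbitrary growth

Without the growth condition, let $Z$ have a smooth density $g$ supported in $[-1,1]$. Sections 3.1–3.3 apply unchanged to $\psi(t)=E\,\phi(t+sZ)$. It remains to approximate $\psi$, uniformly on $[b,b+dh]$, by finite combinations of translates of $\phi$. As in Leshno et al. (1993), we use Riemann sums.

Divide $[-1,1]$ into intervals $J_i$ of length $\eta$ and pick $z_i\in J_i$. Then

$$
\Big|\psi(t)-\sum_i\Pr(Z\in J_i)\,\phi(t+sz_i)\Big|\le\frac{\max g}{s}\sum_i s\eta\,\operatorname*{osc}_{t+sJ_i}\phi .
$$

The last sum is at most the gap between the upper and lower Darboux sums of $\phi$ for a partition of $[b-s,b+dh+s]$ of mesh at most $s\eta$. On that interval $\phi$ is bounded and almost everywhere continuous, hence Riemann integrable. The gap therefore tends to zero with $\eta$, uniformly in $t$.

For small $\eta$, this substitution changes $F_k$ by at most $1/k$ on $D$. The result has the form (2) with $s=0$, so the theorem holds without any growth condition.

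## Appendix C. Approximation on the full domain

Let $V$ be the space of uniform limits on $\mathbb R^R$ of linear combinations of rates $E\,\phi(m\cdot\kappa+I)$, where $(m,I)$ is Gaussian with diagonal covariance. Taking $m=0$ shows that $V$ contains the constants. We may therefore replace $\phi$ by an affine function of it and assume that it increases from $0$ to $1$.

We use the classical Poincaré compactification $y=(\kappa,1)/\sqrt{1+|\kappa|^2}$, which maps $\mathbb R^R$ onto the open upper unit hemisphere of $\mathbb R^{R+1}$. Let $\Phi$ be the Gaussian distribution function and $H$ the Heaviside function.

**Single populations.** Fix $w\in\mathbb R^{R+1}$, and let $(m,I)$ have mean $\lambda w$ and covariance $\lambda^2\,\mathrm{Id}$. Then $m\cdot\kappa+I$ has the law of $\lambda\sqrt{1+|\kappa|^2}\,(w\cdot y+Z)$, with $Z$ standard Gaussian. Separating the event $|w\cdot y+Z|<\lambda^{-1/2}$ gives

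$$
\big|E\,\phi(m\cdot\kappa+I)-\Phi(w\cdot y)\big|\le\lambda^{-1/2}+\sup_{|x|\ge\sqrt\lambda}|\phi(x)-H(x)| .
$$

Letting $\lambda\to\infty$ shows that $\Phi(w\cdot y)\in V$.

**Odd polynomials.** Eq. (4) also holds for oriented intervals, so

$$
\int_0^{y_{i_1}}\!\!\cdots\int_0^{y_{i_d}}\Phi^{(d)}(h\,\Sigma u)\,du\in V .
$$

As $h\to0$, this converges uniformly to $\Phi^{(d)}(0)\,y_{i_1}\cdots y_{i_d}$. The power series of $\Phi'(t)=e^{-t^2/2}/\sqrt{2\pi}$ shows that $\Phi^{(d)}(0)\ne0$ for odd $d$. Hence $V$ contains every odd polynomial in $y$.

**Proof of (a).** Subtract the constant. Each component of $f$, viewed as a function of $y$, then extends continuously to the closed hemisphere and is odd on the equator. Extend it to an odd continuous function on the sphere, and then to $\mathbb R^{R+1}$ by homogeneity of degree one. Sections 3.2 and 3.3 with $\rho=1$ give polynomials that converge to this extension uniformly on $[-1,1]^{R+1}$. Their odd parts converge to it as well. Every component of $f$ therefore lies in $V$, which proves (a).

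**Proof of (b).** Eq. (6) says that $Df\to0$, and integration along rays gives $f(\kappa)=o(|\kappa|)$. Choose a ball outside which $|f|\le\varepsilon|\kappa|$. Let $\chi:\mathbb R^R\to[0,1]$ be continuous, compactly supported and equal to $1$ on that ball. Then $|\chi f-f|\le\varepsilon|\kappa|$ everywhere. By (a), some network satisfies $|F-\chi f|\le\varepsilon$. Adding the two bounds proves (b). ∎
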